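# Convergence and cycling of Gauss-Newton's method for systems with large modified Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** For constant rank systems satisfying Häußler's residual condition with constant $\kappa$, the Kantorovich type criterion for Gauss-Newton's method requires $\beta M\le 1/2$, where $\beta$ is the length of the first step and $M$ is the modified Lipschitz constant. We study how far this can be relaxed when $\kappa$ is small and the unmodified Lipschitz constant $L$ satisfies $\beta L\le 1/4$ on the ball of radius $2\beta$. For rank $k\ge2$ and more than $k$ equations, we construct smooth systems with $\beta M=O(\kappa^{-7/2})$ on which the method cycles. For $k+1$ equations the exponent $7/2$ is optimal: the method converges if $\beta M\le c\kappa^{-7/2}/(k\ln^2(1/\kappa))$. For rank one and at least two equations, the threshold is $\exp(\Theta(1/\kappa))$. In all dimensions, $\beta M\le 1/(25\kappa)$ suffices. For every $\kappa>0$, cycling occurs even for a polynomial system whose Shub-Smale invariant $\gamma$ vanishes at the initial point.

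**Keywords:** Gauss-Newton's method; Constant rank; Convergence criterion; Periodic orbit.

## 1 Introduction

Consider a continuously differentiable map $F:\Omega\subseteq\mathbb R^m\to\mathbb R^l$ between Euclidean spaces. Gauss-Newton's method seeks a zero of $DF(\cdot)^\dagger F(\cdot)$ by the iteration
$$x_{n+1}=x_n-DF(x_n)^\dagger F(x_n),\qquad n=0,1,\dots,\tag{1.1}$$
where $\dagger$ denotes the Moore-Penrose inverse. Write
$$\beta=|DF(x_0)^\dagger F(x_0)|,\qquad k=\operatorname{rank}DF(x_0).$$
We are concerned with systems for which $\operatorname{rank}DF(x)\le k$ and
$$|DF(y)^\dagger(I-DF(x)DF(x)^\dagger)F(x)|\le\kappa|x-y|\tag{1.2}$$
for all $x,y$, with $0\le\kappa<1$. Conditions of this kind go back to Deuflhard and Heindl [4] and Häußler [7].

Li, Hu and Wang [10] developed the semi-local theory of these systems from two kinds of Lipschitz condition. In the Kantorovich case they are
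$$\|DF(x_0)^\dagger(DF(x)-DF(y))\|\le L|x-y|\tag{1.3}$$
and the *modified* condition
$$\|DF(x_0)^\dagger\|\,\|DF(x)-DF(y)\|\le M|x-y|.\tag{1.4}$$
If $DF(x_0)$ is surjective, their criterion is $\beta L\le1/2$, and $M$ plays no role. Otherwise it is [10, Theorem 5.1]
$$\beta M\le\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}},\tag{1.5}$$
whose right side is at most $1/2$; see also Hu, Shen and Li [8]. Their point estimate theory is divided in the same way, between the invariant $\gamma$ of Shub and Smale [12] and the modified invariant of Dedieu and Shub [3]. The division persists in the majorant theory of Gonçalves and Oliveira [6]. Further refinements use recurrent functions [2] and center majorants [1].

The constant $M$ can be much larger than $L$, because it includes both the ill-conditioning of $DF(x_0)$ and the nonlinearity orthogonal to its range. Surjective systems have $\kappa=0$. One may therefore expect the permitted size of $\beta M$ to grow as $\kappa\to0$, although (1.5) does not show this. We know of no earlier estimate of this growth.

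The present paper gives such estimates from both sides. Assume the conditions above on $B(x_0,2\beta)$, with $\beta L\le1/4$, and let $\Lambda(\kappa)$ be the supremum of the bounds on $\beta M$ that guarantee convergence. For $m\ge k$, $l>k$ and $\kappa$ small in terms of $k$, we prove
$$\frac{c\,\kappa^{-7/2}}{k\ln^2(1/\kappa)}\le\Lambda(\kappa)\le C\kappa^{-7/2}\qquad\text{if }k\ge2,\ l=k+1,\tag{1.6}$$
$$\frac1{25\kappa}\le\Lambda(\kappa)\le C\kappa^{-7/2}\qquad\text{if }k\ge2,\ l\ge k+2,\tag{1.7}$$
$$e^{c/\kappa}\le\Lambda(\kappa)\le e^{C/\kappa}\qquad\text{if }k=1.\tag{1.8}$$
Here and below, $c$ and $C$ are positive absolute constants which may change from line to line.

The main step towards the lower bound in (1.6) is geometric. When $l=k+1$, condition (1.2) prevents the range of $DF$ from turning by more than about $\sqrt\kappa$, up to a factor depending on $k$ and only logarithmically on $\beta M/\kappa$.

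Section 2 reduces the problem to maps in graph form. The convergence criteria are proved in section 3, and the cycles are constructed in section 4. Section 5 draws the consequences for the Kantorovich and Smale theories.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set
$$s(x)=DF(x)^\dagger F(x),\qquad r(x)=F(x)-DF(x)s(x),\qquad s_n=s(x_n).$$

**Definition 2.1.** The pair $(F,x_0)$ is *admissible* with constants $\kappa,M$ if $\beta>0$, $B:=B(x_0,2\beta)\subseteq\Omega$, $\operatorname{rank}DF\le k$ on $B$, and (1.2)–(1.4) hold on $B$ with $\beta L\le1/4$. We say that *the method converges* if the sequence (1.1) stays in $B$ and converges to a zero of $s$ in $B$.

We first record some formulas for a map in graph form, $\Phi(u)=(Au,g(u))$, where $u\in\mathbb R^k$ and $A$ is diagonal and invertible. Put
$$\Theta=Dg\,A^{-1},\qquad\rho(u)=g(u)-Dg(u)u,\qquad\nu=(I+\Theta\Theta^T)^{-1}\rho,$$
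and let $S=D\Phi^\dagger\Phi$ and $R=\Phi-D\Phi\,S$. Then
$$D\Phi^\dagger=A^{-1}(I+\Theta^T\Theta)^{-1}(I,\ \Theta^T).\tag{2.1}$$
The vector $(-\Theta^T\nu,\nu)$ is orthogonal to the range of $D\Phi(u)$, and adding $D\Phi(u)(u+A^{-1}\Theta^T\nu)$ to it gives $\Phi(u)$. Hence
$$S(u)=u+A^{-1}\Theta^T\nu,\qquad R(u)=(-\Theta^T\nu,\nu),\tag{2.2}$$
$$D\Phi(v)^\dagger R(u)=A^{-1}\big(I+\Theta(v)^T\Theta(v)\big)^{-1}\big(\Theta(v)-\Theta(u)\big)^T\nu(u).\tag{2.3}$$
If $g$ is scalar, we write $p=\Theta^T=A^{-1}\nabla g$. In that case
$$\nu=\frac{\rho}{1+|p|^2},\qquad(I+pp^T)^{-1}=I-\frac{pp^T}{1+|p|^2}.\tag{2.4}$$

For the rest of this section and in section 3, $(F,x_0)$ is admissible and $\kappa\le1/25$. The method commutes with translations and dilations of the variable, with orthogonal changes of coordinates, and with multiplication of $F$ by a scalar. These operations preserve $\kappa$, $\beta L$ and $\beta M$. In the lemmas and proofs of these two sections we may thus assume
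$$x_0=0,\quad\beta=1,\quad DF(0)=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad A=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad1=\lambda_1\le\dots\le\lambda_k.$$
Write $F=(Af,G)$ and $u_0=f(0)$. Then
$$|u_0|=1,\qquad Df(0)=(I,0),\qquad DG(0)=0,\qquad x_1=(-u_0,0).$$
Moreover $Df$ is $\frac14$-Lipschitz and $DF$ is $M$-Lipschitz. Let $\mathcal D=\overline B(x_1,1/2)$, which lies in $\overline B(0,3/2)$.

For $x\in B$, the $k$-th singular value of $Df(x)$ is at least $1-|x|/4$. Since $\ker DF(x)\subseteq\ker Df(x)$ and $\operatorname{rank}DF(x)\le k$, the two kernels coincide. Therefore
$$|DF(x)v|\ge|Df(x)v|\ge(1-|x|/4)|v|\qquad\text{for }v\perp\ker DF(x).\tag{2.5}$$
In particular, the rank is constant and $s$ is continuous on $B$.

The next lemma does not use (1.4). As in [10, Corollary 3.2], it is obtained by looking at $DF(x_0)^\dagger F$.

**Lemma 2.1.** *We have $|s_1|\le0.22$. If $x_1,\dots,x_n\in\mathcal D$, then $|f(x_n)|\le1/8$ and, for $n\ge2$,*
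$$|s_n|\le\max\{|s_{n-1}|/2,\ 6\kappa\}\le1/4.\tag{2.6}$$

*Proof.* Condition (1.2) with $y=0$ reads $|f(x)-Df(x)s(x)|\le\kappa|x|$. With Taylor's formula and (2.5), this gives
$$|f(x_n)|\le\kappa|x_{n-1}|+\tfrac18|s_{n-1}|^2,\qquad(1-|x_n|/4)|s_n|\le|f(x_n)|+\kappa|x_n|.$$
For $n=1$ we obtain $|f(x_1)|\le1/8$ and $|s_1|\le\frac43(\frac18+\frac1{25})=0.22$. For $n\ge2$, induction gives $|f(x_n)|\le\frac32\kappa+\frac1{128}\le\frac18$ and $|s_n|\le|s_{n-1}|/20+4.8\kappa$. This implies (2.6). ∎

**Lemma 2.2.** *Let $U=B(u_0,1.4)\subset\mathbb R^k$. There is a map $g:U\to\mathbb R^{l-k}$ such that $Dg(u_0)=0$, $Dg$ is $8M$-Lipschitz, and $\Phi(u)=(Au,g(u))$ satisfies*
$$|D\Phi(v)^\dagger R(u)|\le3\kappa|u-v|\qquad\text{for }u,v\in U.\tag{2.7}$$
*If $x\in\mathcal D$ and $f(x)\in U$, then*
$$S(f(x))=Df(x)s(x),\qquad\tfrac12|s(x)|\le|S(f(x))|\le\tfrac32|s(x)|.\tag{2.8}$$

*Proof.* Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{m-k}$ and $f(x)=u_0+y+e(x)$. On $B$ we have $|e|\le1/2$ and $\|De\|\le1/2$. The set $\{|y|\le1.9,\ |z|<0.6\}$ lies in $B$.

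For $u\in U$ and $|z|<0.6$, the map $y\mapsto u-u_0-e(y,z)$ is a contraction of $\{|y|\le1.9\}$ into its interior. Its fixed point $\sigma(u,z)$ is the unique solution of $f(y,z)=u$ in that ball. By the implicit function theorem, $\sigma$ is $C^1$.

Since $\ker Df=\ker DF$, the value $F(\sigma(u,z),z)$ does not depend on $z$. Put $g(u)=G(\sigma(u,0),0)$. Then $F=\Phi\circ f$ on the open set $\{|y|<1.9,\ |z|<0.6,\ f(x)\in U\}$. There $D\Phi$ is injective and $Df$ is surjective, so
$$DF^\dagger=Df^\dagger D\Phi^\dagger,\qquad r=R\circ f.$$
Together with (2.5) and $\|Df\|\le3/2$, this proves (2.8).

The map $\sigma(\cdot,0)$ vanishes at $u_0$ and is $2$-Lipschitz, so (1.2) gives (2.7). Its derivative $(D_yf)^{-1}$ is also $2$-Lipschitz in $u$. As $DG(0)=0$ and $\|DG\|\le2M$, the chain rule gives the assertions on $Dg$. ∎

The number $\|\Theta(u)\|$ is the tangent of the largest angle between the ranges of $D\Phi(u)$ and $DF(x_0)$.

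## 3 Convergence criteria of Gauss-Newton's method

We start with an elementary criterion, valid in all dimensions.

**Theorem 3.1.** *Let $(F,x_0)$ be admissible, with $\kappa\le1/25$ and $\kappa\beta M\le1/25$. Then the method converges. If $\kappa=0$, condition (1.4) is not needed.*

*Proof.* Suppose $x_1,\dots,x_{n+1}\in\mathcal D$, where $n\ge1$. If $|s_n|\ge12\kappa$, then $|s_{n+1}|\le|s_n|/2$ by (2.6). Otherwise we use
$$F(x_{n+1})=r(x_n)+\big[F(x_{n+1})-F(x_n)+DF(x_n)s_n\big].$$
By (1.2) and (2.5),
$$|s_{n+1}|\le\kappa|s_n|+\tfrac45M|s_n|^2\le(\kappa+9.6\kappa M)|s_n|\le|s_n|/2.$$
Since $|s_1|\le0.22$, induction shows that all $x_n$ with $n\ge1$ lie in $\mathcal D$ and that the steps decrease geometrically. ∎

To go beyond the order $1/\kappa$ we need two lemmas. The first shows that a bound on $\Theta$ permits much larger values of $M$.

**Lemma 3.1.** *There is an absolute constant $c_1>0$ with the following property. Suppose $0<\kappa\le c_1$ and $\|\Theta\|\le\theta\le1/4$ on $\overline B(0,1/4)$. If either $k=1$ or $\theta M\kappa^3\le c_1$, then the method converges.*

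*Proof.* By Lemma 2.1, the steps are at least halved until the first index $n_0\ge1$ with $|s_{n_0}|\le12\kappa$. Thus $|x_n-x_1|\le0.44$ for $1\le n\le n_0$. Let $N\in(n_0,\infty]$ be the first index after $n_0$ with $x_N\notin\mathcal D$.

For $n_0\le n<N$, put $u_n=f(x_n)$ and $S_n=S(u_n)$. By Lemma 2.1 and (2.8), $|u_n|\le1/8$ and $|S_n|\le18\kappa$. If also $n+1<N$, define
$$d_n=u_{n+1}-u_n+S_n,\qquad E_n=g(u_{n+1})-g(u_n)+Dg(u_n)S_n-Dg(u_{n+1})d_n.$$
Taylor's formula for $f$ gives $|d_n|\le|s_n|^2/8\le|S_n|^2/2\le9\kappa|S_n|$. Comparing components, we have
$$\Phi(u_{n+1})=R(u_n)+D\Phi(u_{n+1})d_n+(0,E_n).$$
Hence $S_{n+1}=a_{n+1}+b_{n+1}$, where
$$a_{n+1}=D\Phi(u_{n+1})^\dagger R(u_n)+d_n,\qquad b_{n+1}=D\Phi(u_{n+1})^\dagger(0,E_n).$$
By (2.7) and (2.1),
$$|a_{n+1}|\le15\kappa|S_n|\le270\kappa^2,\qquad|Ab_{n+1}|\le\theta|E_n|.\tag{3.1}$$

If $k=1$, then $A=1$ and $|E_n|\le4\theta|S_n|$. Therefore $|S_{n+1}|\le(15\kappa+4\theta^2)|S_n|\le|S_n|/2$.

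Now suppose $\theta M\kappa^3\le c_1$, and set $a_{n_0}=S_{n_0}$, $b_{n_0}=0$. Split $E_n$ as
$$\begin{aligned}E_n={}&\big[g(u_n-a_n)-g(u_n)+Dg(u_n)a_n\big]\\&+\big[g(u_n-a_n-b_n)-g(u_n-a_n)+Dg(u_n)b_n\big]\\&+\big[g(u_{n+1})-g(u_{n+1}-d_n)-Dg(u_{n+1})d_n\big].\end{aligned}$$
For small $c_1$, all these arguments lie in $\overline B(0,1/4)$. We estimate the first and third brackets by Taylor's formula, and the second by $Dg=\Theta A$. This gives
$$|E_n|\le4M|a_n|^2+2\theta|Ab_n|+M|S_n|^4.\tag{3.2}$$
Let $V_n=|a_n|/(60\kappa)+|Ab_n|$, so that $|S_n|\le V_n$. For small $c_1$, (3.1) and (3.2) give $V_{n_0+1}\le5\kappa+C\theta M\kappa^2\le1/\kappa$. For $n>n_0$ we have $|a_n|^2\le C\kappa^3V_n$ and $|S_n|^4\le C\kappa^3V_n$, whence
$$V_{n+1}\le\big(\tfrac14+2\theta^2+C\theta M\kappa^3\big)V_n\le V_n/2.$$

In both cases, $|S_n|\le\min\{18\kappa,\ \kappa^{-1}2^{n_0+1-n}\}$ for $n_0\le n<N$. Consequently
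$$\sum_{n_0\le n<N}|s_n|\le C\kappa\ln(1/\kappa)\le0.06.$$
If $N$ were finite, this would give $x_N\in\mathcal D$. Thus $N=\infty$, and the steps are summable. ∎

The second lemma bounds $\Theta$ when $l=k+1$. It starts from the classical link between the linear rate of the method and the product of residual and curvature; see [11]. We use Rademacher's theorem, and the fact that the gradient of a Lipschitz function vanishes almost everywhere on each level set [5].

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $l=k+1$, $M\ge1$, $0<\kappa\le1/25$ and*
$$\theta:=C_0k\sqrt\kappa\,\ln^2(M/\kappa)\le1/8.$$
*Then $|p|\le2\theta$ on $U':=\overline B(u_0,5/4)$, and in particular on $\overline B(0,1/4)$.*

*Proof.* Note that $\theta\ge10k\sqrt\kappa$ and that $p$ is $8M$-Lipschitz. We shall show that a small value of $|p|$ attained in $U'$ is nearly attained at the origin.

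*Step 1: pointwise estimates.* At almost every $u$, the Hessian $H=D^2g$ exists and is symmetric. At such a point put
$$W=1+|p|^2,\qquad K=A^{-1}HA^{-1},\qquad\dot p=Dp(u)u=A^{-1}Hu=-A^{-1}\nabla\rho.$$
Letting $v\to u$ in (2.7) and using (2.3), we get
$$|\rho|\,\|A^{-1}(I+pp^T)^{-1}A^{-1}H\|\le3\kappa W.\tag{3.3}$$
The matrix in (3.3) is similar to the symmetric matrix $(I+pp^T)^{-1/2}K(I+pp^T)^{-1/2}$. The spectral radius is at most the norm, with equality for symmetric matrices. Hence
$$|\rho|\,\|K\|\le3\kappa W^2\le12\kappa\qquad\text{where }|p|\le1.\tag{3.4}$$

*Step 2: an integral over shrinking balls.* Fix $w\in U'$ with $|p(w)|\le3\theta$, and let $q=k\ln(M/\kappa)>3$. Define
$$\chi(v)=(1-10|v-w|)_+,\qquad\omega(t)=\big(1-\theta^{-4}(t-|p(w)|^2)^2\big)_+,\qquad\varphi=\omega^q.$$
Then $\varphi\in C^2$ and
$$|\varphi'|\le2q\theta^{-2}\omega^{q-1},\qquad|\varphi''|\le4q^2\theta^{-4}\omega^{q-2}.$$
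Also $|p|^2\le10\theta^2\le1$ wherever $\omega(|p|^2)>0$.

Let $\operatorname{avg}$ denote the average over $v\in B(w,0.1)$. For $0<\ell\le1$, the point $u=\ell v$ lies in $U$ by convexity, and $|u|\le3\ell$. Below, $\chi$ is evaluated at $v$, the functions $p$ and $\rho$ at $u$, and $\omega$ and $\varphi$ at $|p|^2$. Set
$$J(\ell)=\operatorname{avg}\,(\chi\omega)^q.$$
This function is Lipschitz, and by dominated convergence
$$\ell J'(\ell)=\operatorname{avg}\big(\chi^q\,2\varphi'\langle p,\dot p\rangle\big).\tag{3.5}$$
We claim that
$$|\ell J'(\ell)|\le Cq^2\frac{\sqrt\kappa}{\theta}\,J(\ell)^{1-2/q}.\tag{3.6}$$

*Step 3: proof of (3.6).* Fix $\ell$ and put $\delta=\ell\sqrt\kappa$. Coordinates with $\delta\lambda_i<|\rho|$ will be estimated directly, and the others by integration by parts.

Let $j(t)$ be the number of indices $i$ with $\delta\lambda_i<|t|$. Let $P_j$ be the projection onto the first $j$ coordinates, and $Q_j=I-P_j$. Put
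$$Y=(I+pp^T)^{-1}\dot p=\dot p-p\langle p,\dot p\rangle/W.$$
Where $\omega>0$, (3.3) gives $|\rho|\,|A^{-1}Y|\le18\kappa\ell$. For $j=j(\rho)$ it follows that
$$|P_jY|\le18\sqrt\kappa.$$
Indeed, this is trivial for $j=0$, and otherwise $|P_jY|\le\lambda_j|A^{-1}Y|$ with $\lambda_j<|\rho|/\delta$.

Expanding $\langle p,P_jY\rangle$ gives the identity
$$\langle p,\dot p\rangle=\frac{W}{1+|Q_jp|^2}\big(\langle p,P_jY\rangle+\langle Q_jp,\dot p\rangle\big).$$
For $0\le j\le k$, define
$$Z_j(p)=2\varphi'(|p|^2)\frac{1+|p|^2}{1+|Q_jp|^2}\,Q_jp,\qquad\tau_j(t)=\int_0^t\mathbf 1_{\{j(t')=j\}}\,dt'.$$
Almost everywhere, $\nabla[\tau_j(\rho)]=\mathbf 1_{\{j(\rho)=j\}}\nabla\rho$. Therefore
$$2\varphi'\langle p,\dot p\rangle=e-\sum_j\big\langle A^{-1}Z_j(p),\nabla[\tau_j(\rho)]\big\rangle,\qquad|e|\le Cq\frac{\sqrt\kappa}\theta\,\omega^{q-1}.$$
Insert this in (3.5) and integrate by parts. All factors are Lipschitz, and $\chi$ vanishes on the boundary of the ball. Since $\operatorname{div}_u(A^{-1}Z_j(p))=\operatorname{tr}(DZ_j\,K)$, we obtain
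$$\ell J'=\operatorname{avg}\Big(\chi^qe+\ell^{-1}\Big\langle\sum_j\tau_j(\rho)A^{-1}Z_j,\ \nabla(\chi^q)\Big\rangle+\chi^q\sum_j\tau_j(\rho)\operatorname{tr}(DZ_j\,K)\Big).\tag{3.7}$$

By the definition of $\tau_j$,
$$\sum_j|\tau_j(t)|=|t|,\qquad\sum_{j<i}|\tau_j(t)|\le\delta\lambda_i.$$
The $i$-th coordinate of $Z_j$ vanishes unless $j<i$, and its modulus is at most $8q\theta^{-2}\omega^{q-1}|p_i|$. Hence
$$\Big|\sum_j\tau_j(\rho)A^{-1}Z_j\Big|\le C\delta q\theta^{-1}\omega^{q-1}.$$
As $|\nabla(\chi^q)|\le10q\chi^{q-1}$, the second term in (3.7) has modulus at most $Cq^2\sqrt\kappa\,\theta^{-1}(\chi\omega)^{q-1}$.

Next, $\|DZ_j\|\le C(|\varphi''||p|^2+|\varphi'|)\le Cq^2\theta^{-2}\omega^{q-2}$. By (3.4), the third term has modulus at most $Cq^2k\kappa\,\theta^{-2}(\chi\omega)^{q-2}$.

Finally, $k\kappa/\theta^2\le\sqrt\kappa/\theta$, and $\operatorname{avg}(\chi\omega)^{q-2}\le J^{1-2/q}$ by Hölder's inequality. This proves (3.6).

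*Step 4: conclusion.* When $\ell=1$, both $\chi$ and $\omega$ are at least $1/2$ on the ball of radius $\sqrt\kappa/(1000M)$ about $w$. Thus
$$J(1)\ge4^{-q}\Big(\frac{\sqrt\kappa}{100M}\Big)^k\ge4^{-q}(\kappa/M)^{2k},\qquad\text{so}\qquad J(1)^{2/q}\ge e^{-4}/16.$$
Let $\ell_0=(\kappa/M)^2$. As long as $J>0$, (3.6) bounds the change of $J^{2/q}$ on $[\ell_0,1]$ by
$$Cq\frac{\sqrt\kappa}\theta\ln(M/\kappa)=\frac C{C_0}.$$
The constant $C$ does not depend on $C_0$. For large $C_0$ we therefore have $J(\ell_0)>0$.

Consequently $|p(u)|^2$ is within $\theta^2$ of $|p(w)|^2$ at some point with $|u|\le3\ell_0$. At that point, $|p(u)-p(0)|\le24M\ell_0\le\theta/10$. Hence
$$\big||p(0)|^2-|p(w)|^2\big|\le2\theta^2.$$
Taking $w=u_0$ gives $|p(0)|^2\le2\theta^2$. It follows that every $w\in U'$ with $|p(w)|\le3\theta$ has $|p(w)|\le2\theta$. Since $U'$ is connected and $p(u_0)=0$, the lemma follows. ∎

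**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $(F,x_0)$ be admissible, with $l=k+1$, $0<\kappa\le c$ and $k\sqrt\kappa\ln^2(1/\kappa)\le c$. If*
$$\beta M\le\frac{c\,\kappa^{-7/2}}{k\ln^2(1/\kappa)},\tag{3.8}$$
*then the method converges.*

*Proof.* Enlarge $M$ so that equality holds in (3.8). Then $1\le M\le\kappa^{-7/2}$. The number $\theta$ of Lemma 3.2 is thus at most $21C_0k\sqrt\kappa\ln^2(1/\kappa)$. For small $c$ we have $\theta\le1/8$ and $2\theta M\kappa^3\le42C_0c\le c_1$. Apply Lemma 3.2, and then Lemma 3.1 with $2\theta$ in place of $\theta$. ∎

In rank one, $M$ may be exponentially large, whatever the number of equations.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the method converges for every admissible pair with $k=1$, $0<\kappa\le c$ and $\beta M\le e^{c/\kappa}$.*

*Proof.* We may take $M=e^{c/\kappa}$. By Lemma 3.1, it suffices to show that $|g'|\le1/4$ on $U$.

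Let $T=\Phi'/|\Phi'|$ and $\varrho=\langle T,\Phi\rangle=|\Phi'|S$. Then $T$ is $8M$-Lipschitz, $T(u_0)=e_1$ and $\Phi=\varrho T+R$. Condition (2.7) becomes
$$|\langle T(v),R(u)\rangle|\le3\kappa|\Phi'(v)|\,|u-v|.\tag{3.9}$$
Taking $v=u_0$ gives $|u-S(u)|\le5\kappa$. Hence $\varrho$ has a zero $u^*\in U$, and $|\varrho|\le40M$ on $U$. Letting $v\to u$ gives, almost everywhere,
$$\big|\varrho'-|\Phi'|\big|=|\langle T',R\rangle|\le3\kappa|\Phi'|.$$
In particular, $\varrho'\ge1/2$ and $|u-u^*|\le2|\varrho(u)|$.

Fix $v$ with $|\Phi'(v)|\le2$, and consider points $u\ne u^*$ such that $v$ lies on the closed segment from $u^*$ to $u$. Put
$$\mu(u)=\langle T(v),T(u)\rangle,\qquad y(u)=\langle T(v),\Phi(u)\rangle/\varrho(u).$$
By (3.9), $|y-\mu|\le12\kappa$. Moreover
$$\Big|\frac{dy}{d\ln|\varrho|}\Big|=\Big|\mu\frac{|\Phi'|}{\varrho'}-y\Big|\le18\kappa.$$
Within distance $\kappa/M$ of $v$ we have $\mu\ge1-8\kappa$. From that distance on, $\kappa/(2M)\le|\varrho|\le40M$. Integration therefore gives, for small $c$,
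$$|T(u)-T(v)|^2=2(1-\mu(u))\le64\kappa+36\kappa\ln(80M^2/\kappa)\le1/100.\tag{3.10}$$

Apply (3.10) with $u=u_0$. On the segment from $u_0$ to $u^*$, the inequality $|\Phi'(v)|\le2$ implies $|T(v)-e_1|\le0.1$, and hence $|\Phi'(v)|\le10/9$. By continuity these bounds hold on the whole segment.

Now apply (3.10) with $v=u^*$. This gives $|T-e_1|\le0.2$ on $U$, so $|g'|\le0.2/0.98<1/4$. ∎

## 4 Cycles of Gauss-Newton's method

The first construction reflects the terms of (3.2). A step of length about $\kappa$ creates an error of about $\kappa^2$ in a heavily weighted equation. This error changes the residual by about $\sqrt\kappa$. A tilt of about $\sqrt\kappa$ then turns the change into a new step of length about $\kappa$.

**Theorem 4.1.** *Let $0<h\le1/4$ and $0<\kappa\le c$. There are a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^3$ of constant rank two and a point $x_0$ with $\beta=1$ such that (1.2)–(1.4) hold on all of $\mathbb R^2$ with*
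$$L=h,\qquad M\le Ch^{-2}\kappa^{-7/2},$$
*and the sequence (1.1) enters a cycle of period three.*

*Proof.* Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$. For $0<\theta\le1/2$, set
$$t=\frac{\theta^2}{1+\theta^2},\qquad\delta=\frac{ht^2}4,\qquad A=\operatorname{diag}(1,\delta^{-3/2}),\qquad\psi(\xi)=h(1-\cos\xi).$$
Define
$$f(\xi,\zeta)=(\xi,\zeta+\psi(\xi)),\qquad g(\xi,z)=\theta\int_0^\xi\eta-\theta\,\eta(z/\delta).$$
Let $\Phi(u)=(Au,g(u))$ and $F=\Phi\circ f$. The map $f$ is a diffeomorphism with $\|Df^{\pm1}\|\le5/4$, so $DF^\dagger=Df^{-1}D\Phi^\dagger$. Choose $x_0=f^{-1}(u_0)$, where $u_0=(1,h\sin1)$.

*The constants $\beta$, $L$ and $M$.* Since $h\sin1\ge\delta$, we have $Dg(u_0)=0$. Hence $DF(x_0)^\dagger F=Df(x_0)^{-1}f$, whose value at $x_0$ is $(1,0)$. Thus $\beta=1$.

The only nonzero entry of $Df(x_0)^{-1}(Df(x)-Df(y))$ is a difference of two values of $\psi'$. So (1.3) holds with $L=h$.

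Also $\|DF(x_0)^\dagger\|\le5/4$ and
$$\|D^2F\|\le C(\delta^{-3/2}+\theta\delta^{-2}).\tag{4.1}$$
As $h\theta^4/7\le\delta\le\theta^2$, condition (1.4) holds with $M\le Ch^{-2}\theta^{-7}$.

*Condition (1.2).* At $u=(\xi,z)$ we have
$$p=\big(\theta\eta(\xi),\ -\theta\delta^{1/2}\eta'(z/\delta)\big),$$
$$\rho=\theta\Big(\int_0^\xi\eta-\xi\eta(\xi)\Big)-\theta\Big(\eta(z/\delta)-\frac z\delta\,\eta'(z/\delta)\Big).$$
Thus $|\rho|\le C\theta$ and $|p|\le C\theta$ everywhere. The two coordinates of $\Delta=p(v)-p(u)$ are bounded by $C\theta|u-v|$ and $C\theta\delta^{-1/2}|u-v|$, respectively. Therefore
$$|A^{-1}\Delta|\le C\theta|u-v|,\qquad|\langle p(v),\Delta\rangle|\le C\theta^2|u-v|.$$
By (2.3) and (2.4), $|D\Phi(v)^\dagger R(u)|\le C\theta^2|u-v|$. So $F$ satisfies (1.2) with constant $C_1\theta^2$, where $C_1$ is absolute. We take $\theta=\sqrt{\kappa/C_1}$, which gives the stated bound on $M$.

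*The orbit.* By (2.2), one step in the coordinates $u=f(x)$ sends $(\xi,z)$ to
$$(\xi_+,z_+)=-\frac{\rho\,A^{-1}p}{1+|p|^2}+(0,E),\qquad E=\psi(\xi_+)-\psi(\xi)-\psi'(\xi)(\xi_+-\xi).$$
For $\xi,\xi_+\in[0,1]$ we have $E\ge h(\xi_+-\xi)^2/4$, because $\cos1>1/2$. Noting that $t\le1/5$, we find the following.

- At $u_0$ we have $p=0$, so the next point is $(0,z)$ with $z\ge h/4\ge\delta$.
- At $(0,z)$ with $z\ge\delta$ we have $\rho=0$, so the next point is $(0,0)$.
- At $(0,0)$ we have $\rho=-\theta$ and $p=(\theta,0)$, so the next point is $(t,z')$ with $z'\ge\delta$.
- At $(t,z')$ we have $\rho=0$, so the next point is $(0,z'')$ with $z''\ge\delta$.

The orbit thus enters the cycle $(0,0)\to(t,z')\to(0,z'')\to(0,0)$. ∎

**Remark 4.1.** The same family contains systems covered by Theorem 3.2. Take $h=1/4$ and replace $\delta$ by $\theta^4\ln^2(1/\theta)$, with $\theta$ small. The estimates for $\beta$, $L$ and $\kappa$ are unchanged, while (4.1) gives $M\le C\kappa^{-7/2}/\ln^4(1/\kappa)$. Hence the method converges. On the other hand,
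$$\|DF(x_0)^\dagger\|\,\|DF(x_1)-DF(x_0)\|\ge\delta^{-3/2}h\sin1\to\infty\qquad(\theta\to0).$$
So no criterion that keeps this product below $1$ applies, whether it uses Lipschitz or center-Lipschitz constants.

The second construction turns the tangent of a curve slowly, over about $1/\kappa$ scales. A similar idea underlies the logarithmic spirals in the theory of maps with small strain; compare John [9].

**Theorem 4.2.** *Let $0<\kappa\le c$. There are a $C^2$ map $F:\mathbb R\to\mathbb R^2$ of constant rank one and a point $x_0$ with $\beta=1$ such that (1.2)–(1.4) hold on all of $\mathbb R$ with $L=0$ and $M\le e^{C/\kappa}$, and the sequence (1.1) enters a cycle of period two.*

*Proof.* For small $a>0$ and $b\in[1/100,1]$, put
$$\varepsilon=e^{-1/a},\qquad\tau(x)=b+\ln(1+x^2/\varepsilon^2),\qquad P(w)=\frac{(1-w)_+^2}w.$$
Let $p(x)=P(a\tau(x))$, an even $C^1$ function, and let $K=p(\varepsilon)$. We choose $b$ so that
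$$\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon p=2K+\frac1K.\tag{4.2}$$
To see that this is possible, multiply the difference of the two sides by $a$. As $a\to0$, it tends to
$$\int_0^1\frac{dt}{b+\ln(1+t^2)}-\frac2{b+\ln2}.$$
This limit is negative for $b=1$. For $b=1/100$ it is positive, since the integral is then at least $5$. The intermediate value theorem gives $b$.

Define $g$ by $g'=p$ and $g(\varepsilon)=2\varepsilon(K+1/K)$. Set
$$F(x)=(x-\varepsilon,g(x)),\qquad x_0=1+\varepsilon.$$
Since $p(x_0)=0$, we have $\beta=1$ and $L=0$. By (2.2), one step is
$$x_+=\varepsilon-\frac{p(x)\rho(x)}{1+p(x)^2},\qquad\rho(x)=g(x)-(x-\varepsilon)p(x).$$
Equation (4.2) says that $\rho(-\varepsilon)=0$. The orbit is therefore $x_0\to\varepsilon\to-\varepsilon\to\varepsilon$.

It remains to estimate $M$ and $\kappa$. Put $d(x)=\varepsilon+|x|$. Then $|\tau'|\le3/d$ and $|P'(w)|\le w^{-2}$, so
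$$|p'|\le\frac3{a\tau^2d},\qquad|\rho'|\le\frac3{a\tau^2}.$$
The first bound gives $M\le e^{2/a}$ for small $a$.

For $|t|\le|x|$ we have $\tau(x)-\tau(t)\le3\ln(d(x)/d(t))$, and hence $\tau(x)\le C\tau(t)(d(x)/d(t))^{1/4}$. Integrating the bound for $\rho'$ and using $|\rho(\varepsilon)|\le C\varepsilon/a$, we obtain
$$|\rho(x)|\le\frac{C\,d(x)}{a\,\tau(x)^2}.$$

Let $w_x=\min\{1,a\tau(x)\}$. For $0<w\le1$ we have $w(1+P(w))\ge3/4$, so $1+p(x)^2\ge1/(4w_x^2)$. Also $|p(x)-p(y)|\le|w_x^{-1}-w_y^{-1}|$. By (2.3), the left side of (1.2) equals
$$\frac{|\rho(x)|\,|p(x)-p(y)|}{(1+p(x)^2)(1+p(y)^2)}\le16|\rho(x)|\,w_xw_y|w_x-w_y|\le Ca\,d(x)\frac{|\tau(x)-\tau(y)|}{\tau(x)}.\tag{4.3}$$
If $d(y)\ge d(x)/2$, then $|\tau(x)-\tau(y)|\le6|x-y|/d(x)$. Otherwise $|\tau(x)-\tau(y)|\le\tau(x)$ and $d(x)\le2|x-y|$. In both cases (4.3) is at most $C_2a|x-y|$, with $C_2$ absolute. Take $a=\kappa/C_2$. ∎

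## 5 Applications

### 5.1 Kantorovich type condition

Fix $m\ge k\ge1$ and $l>k$. Let $\Lambda(\kappa)$ be the supremum of all $H\ge0$ such that the method converges for every admissible pair with these dimensions, rank $k$, constant $\kappa$ and $\beta M\le H$.

**Theorem 5.1.** *If $0<\kappa\le c$ and $k\sqrt\kappa\ln^2(1/\kappa)\le c$, then (1.6)–(1.8) hold. In particular, for $k\ge2$ and $l=k+1$,*
$$\lim_{\kappa\to0}\frac{\ln\Lambda(\kappa)}{\ln(1/\kappa)}=\frac72.$$

*Proof.* The lower bounds are Theorems 3.1–3.3.

For $k\ge2$, take $F$ from Theorem 4.1 with $h=1/4$, and consider
$$(x,y,z)\in\mathbb R^2\times\mathbb R^{k-2}\times\mathbb R^{m-k}\longmapsto(F(x),y,0)\in\mathbb R^l$$
with initial point $(x_0,0,0)$. This map has rank $k$, the same cycle, and the same bounds for $\beta$, $\kappa$, $L$ and $M$. For $k=1$, extend the map of Theorem 4.2 by $(x,z)\mapsto(F(x),0)$. ∎

### 5.2 Average Lipschitz conditions and point estimates

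Theorem 3.1 of [10] assumes the modified Lipschitz condition with $L$ average, where $L$ is a positive nondecreasing function. For no such function and no $\kappa\in(0,1)$ can the unmodified condition be used instead. Indeed, take $F$ from Theorem 4.2, with a constant at most $\kappa$, and start the method for $x\mapsto\beta F(x/\beta)$ at $\beta x_0$. The first step has any prescribed length $\beta>0$, the left side of (1.3) vanishes identically, and the method cycles.

The same obstruction occurs for the Shub-Smale invariant
$$\gamma(F,x_0)=\sup_{j\ge2}\Big\|DF(x_0)^\dagger\frac{D^jF(x_0)}{j!}\Big\|^{1/(j-1)}.$$

**Corollary 5.1.** *For every $\kappa>0$ and every finite $\bar r\ge2$, there are a polynomial map $F:\mathbb R\to\mathbb R^2$ of constant rank one and a point $x_0$ such that*
$$\beta=1,\qquad\gamma(F,x_0)=0,$$
*condition (1.2) holds on $B(x_0,\bar r)$, and the sequence (1.1) enters a cycle of period two in this ball.*

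*Proof.* Take the map $(x-\varepsilon,g(x))$ of Theorem 4.2, with a constant at most $\kappa/2$. Choose polynomials $g_i\to g$ in $C^2(\overline B(x_0,\bar r))$. After adding Hermite interpolants of the errors, which tend to zero, we may assume that $g_i$ and $g_i'$ agree with $g$ and $g'$ at $x_0$ and $\pm\varepsilon$. The orbit is then unchanged.

The left side of (4.3), divided by $|x-y|$, converges uniformly on the ball as $i\to\infty$. So $F=(x-\varepsilon,g_i)$ satisfies (1.2) for large $i$. Finally, $DF(x_0)^\dagger=(1,0)$ and the first component of $F$ is affine, so $\gamma(F,x_0)=0$. ∎

### 5.3 Concluding remark

For non-surjective systems with $\beta L\le1/4$, a bound on the modified constant is unnecessary when $\kappa=0$ and cannot be dropped for any $\kappa>0$. As $\kappa\to0$, we have determined the best bound up to the factor $k\ln^2(1/\kappa)$ when $k\ge2$ and $l=k+1$, and up to a constant in the exponent when $k=1$.

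For $k\ge2$ and $l\ge k+2$, we have only the bounds (1.7). The exact exponent remains open there, because the proof of Lemma 3.2 uses that $\rho$ is scalar. We have not optimized the absolute constants, and our convergence theorems do not cover the range $1/4<\beta L\le1/2$.
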